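\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{A Short Consistency Proof for\\ Distributional Index Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A distributional index model is fitted by estimating a real-valued index and then applying isotonic distributional regression to the fitted index values. The consistency theorem of Henzi, Kleger and Ziegel gives the uniform rate $(\log(n)/n)^{1/6}$ when both steps use the same data. We give a short proof, based on the first order condition for monotone least squares and a comparison of two bivariate empirical distribution functions. It improves the exponent to $1/4$ for arbitrary index estimators, which is sharp, and gives $1/3$ for parametric index estimators or under sample splitting. For arbitrary estimators, the upper bound on the density of the index is understood to hold globally, as is implicit in the original proof. An example shows that a local bound does not even ensure consistency.
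\end{abstract}

\section{Introduction}

Order constraints make it possible to estimate conditional distributions without choosing a parametric family or a bandwidth. If a response increases stochastically with a real covariate, its conditional cumulative distribution functions (CDFs) can be estimated by monotone least squares, one threshold at a time. This method is known as isotonic distributional regression \citep[IDR,][]{Henzi2021}. For CDFs that are Lipschitz continuous in the covariate, \citet{Moesching2020} show that it converges uniformly at the rate $\rho_n^{1/3}$, where $\rho_n = \log(n)/n$.

The distributional index model (DIM) of \citet{Henzi2023} extends the method to a general covariate $X$, by applying IDR to an estimate $\hat\theta_n(X)$ of a real-valued index $\theta(X)$. The main theorem of that article, Theorem 5.1, gives the uniform rate $\rho_n^{1/6}$ when the index is estimated with an error of order $\rho_n^{1/2}$. The difficulty is that the order of the fitted index values depends on the responses. The original proof cuts the range of the index into cells, bounds the number of observations per cell, and counts the subsets of the sample that can form a block in the estimated order. It takes a union bound over these subsets, with an exponential inequality for non-identically distributed variables. A further lemma shows that the fitted index values are dense, and the min-max formula for monotone regression completes the argument.

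\citet{Bladt2026} follow the same strategy for censored responses, with sample splitting. \citet{Balabdaoui2024} remark that the exponent $1/6$ is probably not optimal. Building on \citet{Balabdaoui2019}, they use bracketing entropy to obtain the rate $n^{-1/3}$, but their result concerns an $L_2$ distance and a joint least squares estimator with a linear index.

We give a proof which does not examine the estimated order. Suppose that $|\hat\theta_n - \theta| \le c$, and let $G_n$ and $\hat G_n$ be the empirical CDFs of the pairs $(\theta(X_i), Y_i)$ and $(\hat\theta_n(X_i), Y_i)$. However $\hat\theta_n$ depends on the data,
\begin{equation} \label{eq:sandwich}
	G_n(t - c, y) \le \hat G_n(t, y) \le G_n(t + c, y), \quad t, y \in \R.
\end{equation}
Hence $\hat G_n$ is within $O(c + \rho_n^{1/2})$ of the CDF of $(\theta(X), Y)$ if the index has a bounded density. A deterministic argument of a few lines bounds the error of IDR by a multiple of the square root of this distance, and the rate $\rho_n^{1/4}$ follows.

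The ingredients have precedents. That a monotone estimator converges at least at the square root of the rate of its primitive is shown in general form by \citet[Theorem 2]{Westling2020}. Our Lemma \ref{lem:stability} is a finite-sample variant of this principle, which we prove directly. It starts from a classical optimality condition \citep[see][Proposition 4.2]{Moesching2020} and uses one-sided windows, as do \citet{Moesching2020} and \citet{Henzi2023}. The latter authors also observe that estimating the index only affects observations near the ends of a block. Inequality \eqref{eq:sandwich}, familiar from the proof of Slutsky's lemma, exploits this without any counting.

The estimator is defined in Section \ref{sec:estimation}. Section \ref{sec:consistency} states the theorem and explains why the density assumption in the original statement needs a qualification. The complete proof is in Appendix \ref{app:proof}.

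\section{Model and estimation} \label{sec:estimation}

Consider a covariate $X$ in a measurable space $\mathcal{X}$ and a real response $Y$. In a DIM,
\begin{equation} \label{eq:model}
	\Prob(Y \le y \mid X) = F_{\theta(X)}(y), \quad y \in \R,
\end{equation}
for a measurable function $\theta \colon \mathcal{X} \to \R$ and CDFs $(F_u)_{u \in \R}$ such that $u \mapsto F_u(y)$ is non-increasing for every $y$.

The IDR of points $(t_1, y_1), \dots, (t_m, y_m) \in \R^2$ at the threshold $y$ is a non-increasing function $f \colon \R \to [0,1]$ whose values $f_i = f(t_i)$ minimize
\begin{equation} \label{eq:ls}
	\sum_{i = 1}^m (f_i - \one\{y_i \le y\})^2
\end{equation}
over all vectors in $\R^m$ with $f_i \ge f_j$ whenever $t_i \le t_j$. The minimizing vector is unique and lies in $[0,1]^m$. Away from the points $t_i$, any monotone interpolation and extrapolation is allowed.

The two stage estimator first computes an index estimate $\hat\theta_n$ from observations $(X_{ni}, Y_{ni})$, $i = 1, \dots, n$. It then takes $u \mapsto \hat F_{n;u}(y)$ to be the IDR of the points $(\hat\theta_n(X_{ni}), Y_{ni})$, and estimates $F_{\theta(x)}$ by $\hat F_{n; \hat\theta_n(x)}$. Under sample splitting with a fixed fraction $\xi \in (0,1)$, the index is estimated from the first $\lfloor n\xi \rfloor$ observations and IDR uses the remaining ones.

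\section{Consistency} \label{sec:consistency}

\subsection{Two stage estimation}

The assumptions are those of \citet[Section 5.1]{Henzi2023}. The distribution of the covariates may depend on $n$, and probabilities are outer probabilities where necessary.
\begin{itemize}
\item[(A1)] For each $n$, the pairs $(X_{ni}, Y_{ni})$, $i = 1, \dots, n$, are independent copies of a pair $(X, Y)$ which follows the model \eqref{eq:model}.
\item[(A2)] The functions $u \mapsto F_u(y)$, $y \in \R$, have a common Lipschitz constant $L > 0$.
\item[(A3)] The restriction of the distribution of $\theta(X)$ to an interval $I$ has a Lebesgue density with values in $[C_1, C_2]$, where $C_1 > 0$.
\item[(A4)] For some strictly increasing $g \colon \R \to \R$ and some $C_0 > 0$, the error
\[
	e_n = \sup_{x \in \mathcal{X}} |g(\hat\theta_n(x)) - \theta(x)|
\]
satisfies $\Prob(e_n \ge C_0 \rho_n^{1/2}) \to 0$.
\end{itemize}
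For $r > 0$, and with $\sup \emptyset = 0$, define
\[
	\Delta_n(r) = \sup\big\{ |\hat F_{n; \hat\theta_n(x)}(y) - F_{\theta(x)}(y)| : y \in \R, \ x \in \mathcal{X}, \ [\theta(x) \pm r] \subseteq I \big\}.
\]

\begin{thm}[Consistency] \label{thm:main}
Assume (A1)--(A4). Then
\begin{equation} \label{eq:rate}
	\lim_{n \to \infty} \Prob\big( \Delta_n(\rho_n^{\kappa}) \ge C \rho_n^{\kappa} \big) = 0
\end{equation}
for some constant $C > 0$ in each of the following cases.
\begin{itemize}
\item[(a)] $\kappa = 1/4$, the index estimator is arbitrary, and $\theta(X)$ has a density bounded by $C_2$ on all of $\R$. The last condition follows from (A3) if $\theta(X) \in I$ almost surely.
\item[(b)] $\kappa = 1/3$, and $\hat\theta_n$ takes its values in a fixed finite dimensional vector space $\mathcal{F}$ of measurable functions.
\item[(c)] $\kappa = 1/3$, the index estimator is arbitrary, and the sample is split.
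\end{itemize}
In (a), one can take $C = 2L + 12(1 + C_0C_2)/C_1$. In (b) and (c), the upper bound $C_2$ is not needed, and (A4) can be relaxed to $e_n = o_P(\rho_n^{1/3})$.
\end{thm}

The conclusion of \citet[Theorem 5.1]{Henzi2023} is \eqref{eq:rate} with $\kappa = 1/6$. It follows in all three cases, because a larger $\kappa$ gives a smaller bound on a larger set of covariates.

The three cases are the settings of that article. Its proof without sample splitting allows an arbitrary estimator but takes all true index values to lie in $I$, since the subsets counted in Lemma A.2 of the arXiv version contain only observations with $\theta(X_{ni}) \in I$. This is covered by (a). Case (b) is the parametric index model of its Sections 2 and 5.2, and here nothing is assumed about the distribution of the index outside $I$. Case (c) is its result on sample splitting, with the same rate and the same relaxed assumptions.

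\subsection{Limits for arbitrary index estimators}

Taken literally, (A1)--(A4) also allow an arbitrary in-sample estimator together with an arbitrary distribution of the index outside $I$. In this generality the statement is false, by part (i) of the next proposition. Part (ii) shows that the rate in Theorem \ref{thm:main} (a) is sharp, including the logarithm. The proof is in Appendix \ref{app:examples}.

\begin{prop} \label{prop:examples}
For each of the following statements, there are a model and an index estimator which satisfy it together with (A1)--(A4), for $I = [0,1]$.
\begin{itemize}
\item[(i)] $\Prob(\Delta_n(1/2) \ge 1/7) \to 1$.
\item[(ii)] $\theta(X)$ is uniformly distributed on $I$, and $\Prob(\Delta_n(1/2) \ge \rho_n^{1/4}/2) \to 1$.
\end{itemize}
\end{prop}

In (i), the index has an atom outside $I$. A small amount of overfitting sorts the observations at the atom by their responses, and IDR then pools those with low responses with the observations in $I$.

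\section{Discussion}

The proof separates a deterministic stability property of IDR from the analysis of the sample. The only probabilistic input is a standard bound for the empirical measure of independent, identically distributed vectors, which involves neither the index estimator nor monotone regression.

The results also describe what is lost by using the data twice. If only the accuracy of the index estimator is known, the worst case rate is exactly $\rho_n^{1/4}$. For linear predictors with a fixed basis, as in generalized linear models or linear quantile regression, the in-sample estimator attains the rate $\rho_n^{1/3}$ that \citet{Moesching2020} obtain for a known index.

\appendix

\section{Proof of Theorem \ref{thm:main}} \label{app:proof}

We quote two standard inequalities. Case (a) uses only the first, and cases (b) and (c) use only the second.

\begin{lem} \label{lem:tools}
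Let $Q_m$ be the empirical measure of $m$ independent draws from a distribution $Q$ on $\R^d$.
\begin{itemize}
\item[(i)] For $d = 2$, the CDFs $G_m$ and $G$ of $Q_m$ and $Q$ satisfy $\Prob(\|G_m - G\|_\infty \ge s) \le M \exp(-ms^2)$ for all $s > 0$, where $M$ is a universal constant.
\item[(ii)] Let $s \in (0,1)$ and $\nu > 0$. With probability at least $1 - 8(2m+1)^{3d+3}\exp(-m\nu s^2/2)$, every intersection $A$ of at most three open or closed half-spaces satisfies
\[
	|Q_m(A) - Q(A)| \le s\,(Q_m(A) + Q(A) + \nu).
\]
\end{itemize}
\end{lem}

Part (i) is the bivariate Dvoretzky--Kiefer--Wolfowitz inequality \citep{Kiefer1961}. Part (ii) is the Vapnik--Chervonenkis inequality for relative deviations (\citealp{Anthony1999}; \citealp[Section 3]{Cortes2019}). The factor $(2m+1)^{3d+3}$ bounds the number of traces of the sets $A$ on $2m$ points, since half-spaces have at most $(2m+1)^{d+1}$ such traces \citep[Chapter 13]{Devroye1996}.

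The next two lemmas are deterministic. Fix points $(t_i, y_i)$, $i = 1, \dots, m$, and a threshold $y \in \R$, and let $f$ be the IDR at this threshold. For an interval $J$ of any type and $z \in (-\infty, \infty]$, write
\[
	\hat H(J, z) = \frac{1}{m}\#\{i : t_i \in J, \ y_i \le z\}, \qquad \hat H(J) = \hat H(J, \infty).
\]

\begin{lem} \label{lem:foc}
For $t \in \R$ and $w > 0$, the intervals
\[
	J_- = \{u \ge t - w : f(u) \ge f(t)\} \supseteq [t - w, t], \quad
	J_+ = \{u \le t + w : f(u) \le f(t)\} \supseteq [t, t + w]
\]
satisfy $f(t) \hat H(J_-) \le \hat H(J_-, y)$ and $f(t) \hat H(J_+) \ge \hat H(J_+, y)$.
\end{lem}

\begin{proof}
Lower all values $f_i$ with $t_i \in J_-$ by $h > 0$. For small $h$ this respects the order constraints, because $f \ge f(t)$ on $J_-$ and $f < f(t)$ to the right of $J_-$. So the derivative of \eqref{eq:ls} at $h = 0$ is non-negative, which gives
\[
	m \hat H(J_-, y) = \sum_{i:\, t_i \in J_-} \one\{y_i \le y\} \ge \sum_{i:\, t_i \in J_-} f_i \ge m f(t) \hat H(J_-).
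\]
Raising the values on $J_+$ gives the second inequality.
\end{proof}

\begin{lem} \label{lem:stability}
Assume \eqref{eq:model}, (A2) and the lower bound in (A3). Let $\delta > 0$, let $\tau \colon \mathcal{X} \to \R$ be measurable with $|\tau - \theta| \le \delta$, and put $H(J, z) = \Prob(\tau(X) \in J, \, Y \le z)$ and $H(J) = H(J, \infty)$. Suppose that for some $\gamma, \eta \ge 0$,
\begin{equation} \label{eq:close}
	|\hat H(J, z) - H(J, z)| \le \gamma H(J) + \eta \quad \text{for all intervals $J$ and all $z \in (-\infty, \infty]$.}
\end{equation}
Then $|f(t) - F_t(y)| \le 4L\delta + 2\gamma + 2\eta/(C_1\delta)$ whenever $[t \pm 2\delta] \subseteq I$.
\end{lem}

\begin{proof}
Take $J = J_-$ with $w = 3\delta$. Then
\[
	\{t - 2\delta \le \theta(X) \le t - \delta\} \subseteq \{\tau(X) \in J\} \subseteq \{\theta(X) \ge t - 4\delta\}.
\]
The first inclusion gives $H(J) \ge C_1\delta$. The second one and the model give $H(J, y) \le F_{t - 4\delta}(y) H(J)$. Now apply \eqref{eq:close} to both sides of $f(t)\hat H(J) \le \hat H(J, y)$. Since $0 \le f(t) \le 1$,
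\[
	f(t) H(J) \le H(J, y) + 2\gamma H(J) + 2\eta \le (F_t(y) + 4L\delta + 2\gamma) H(J) + 2\eta.
\]
Division by $H(J)$ yields the upper bound on $f(t)$. For $J = J_+$, the mirrored inclusions give $H(J) \ge C_1\delta$ and $H(J, y) \ge F_{t + 4\delta}(y)H(J)$, and the lower bound follows in the same way.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\delta = \rho_n^{\kappa}/3$ and $T = g \circ \hat\theta_n$. In all three cases, $e_n \le \delta$ with probability tending to one, and we work on this event. Since $g$ preserves the order constraints, the function $f(t) = \sup\{\hat F_{n;u}(y) : g(u) \ge t\}$ is an IDR of the points $(T(X_{ni}), Y_{ni})$, with $f(T(x)) = \hat F_{n; \hat\theta_n(x)}(y)$. If $[\theta(x) \pm 3\delta] \subseteq I$, then $[T(x) \pm 2\delta] \subseteq I$, and $|F_{T(x)}(y) - F_{\theta(x)}(y)| \le L\delta$. So whenever these points satisfy \eqref{eq:close} with $\tau = \theta$ or $\tau = T$, Lemma \ref{lem:stability} applies to all $x$ and $y$ at once and gives
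\begin{equation} \label{eq:bound}
	\Delta_n(\rho_n^{\kappa}) \le 5L\delta + 2\gamma + \frac{2\eta}{C_1\delta}.
\end{equation}
It remains to verify \eqref{eq:close} with $\gamma = O(\delta)$ and $\eta = O(\delta^2)$.

\medskip
\emph{Case (a).} Let $G$ be the CDF of $(\theta(X), Y)$, and let $G_n$ and $\hat G_n$ be the empirical CDFs of the points $(\theta(X_{ni}), Y_{ni})$ and $(T(X_{ni}), Y_{ni})$. Then \eqref{eq:sandwich} holds with $c = e_n$, and $G$ is $C_2$-Lipschitz in its first argument. By Lemma \ref{lem:tools} (i) with $s = \rho_n^{1/2}$ and by (A4), with probability tending to one,
\[
	\|\hat G_n - G\|_\infty \le \|G_n - G\|_\infty + C_2 e_n \le (1 + C_0C_2)\rho_n^{1/2}.
\]
The mass of $J \times (-\infty, z]$ is a difference of two values of the CDF, or of limits of such values. Hence \eqref{eq:close} holds with $\tau = \theta$, $\gamma = 0$ and $\eta = 2(1 + C_0C_2)\rho_n^{1/2}$. The right-hand side of \eqref{eq:bound} then equals $(5L/3 + 12(1 + C_0C_2)/C_1)\rho_n^{1/4}$.

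\medskip
\emph{Case (b).} Let $\theta_1, \dots, \theta_p$ be a basis of $\mathcal{F}$, and let $Q$ be the distribution of the vector $(\theta_1(X), \dots, \theta_p(X), Y)$. Apply Lemma \ref{lem:tools} (ii) with $d = p + 1$, $m = n$, $s = \delta$ and $\nu = K\delta$. Because $m\nu s^2 = K\log(n)/27$, the event described there has probability tending to one if the constant $K$ is large enough. Fix an outcome in this event, write $\hat\theta_n = \sum_j \alpha_j\theta_j$, and take $\tau$ to be the now fixed function $T$. As $g^{-1}(J)$ is an interval, the set
\[
	A = \{(v, v') \in \R^p \times \R : \alpha^\top v \in g^{-1}(J), \ v' \le z\}
\]
is an intersection of at most three half-spaces, with $Q_m(A) = \hat H(J, z)$ and $Q(A) = H(J, z)$. Thus $D = |\hat H(J, z) - H(J, z)|$ satisfies $D \le \delta(D + 2H(J) + K\delta)$. Since $\delta \le 1/2$, we obtain \eqref{eq:close} with $\gamma = 4\delta$ and $\eta = 2K\delta^2$.

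\medskip
\emph{Case (c).} Conditionally on the first part of the sample, $\hat\theta_n$ is a fixed function. Apply the argument for (b) to the second part, with $p = 1$, $\theta_1 = \hat\theta_n$ and $m = n - \lfloor n\xi \rfloor$. Now $m\nu s^2 \ge (1 - \xi)K\log(n)/27$. The probability bound in Lemma \ref{lem:tools} (ii) does not depend on $Q$, so it also holds unconditionally, and it tends to one for large $K$.
\end{proof}

\section{Proof of Proposition \ref{prop:examples}} \label{app:examples}

In both examples, $X$ is uniformly distributed on an interval $\mathcal{X}$ and $Y \in \{0, 1\}$. With $\varepsilon = \rho_n^{1/2}$ and a constant $b \ge 1/2$, let
\[
	\hat\theta_n(x) = \theta(x) + \varepsilon \, \one\{x > b, \text{ and } (x, 1) = (X_{ni}, Y_{ni}) \text{ for some } i\}.
\]
Then (A4) holds with $g(u) = u$ and $C_0 = 2$. The covariates are almost surely distinct, so exactly the observations with $X_{ni} > b$ and $Y_{ni} = 1$ are shifted. Let $f(u) = \hat F_{n;u}(0)$. Both examples have $\hat\theta_n(1/2) = \theta(1/2) = 1/2$ and $F_{1/2}(0) = 1/2$, so that $\Delta_n(1/2) \ge f(1/2) - 1/2$. We bound $f(1/2)$ from below by Lemma \ref{lem:foc}, with $y = 0$, $t = 1/2$ and $J = J_+$. By Lemma \ref{lem:tools} (i) for $(X, Y)$, the empirical frequencies of rectangles differ from their probabilities by $O_P(n^{-1/2}) = o_P(\varepsilon)$ uniformly, so the randomness of $J$ does no harm.

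\medskip
(i) Let $\mathcal{X} = [0,2]$, with $\theta(x) = x$ for $x \le 1$ and $\theta(x) = 2$ for $x > 1$. Let $Y$ be independent of $X$ with $\Prob(Y = 0) = 1/2$. Then (A1)--(A3) hold with $C_1 = C_2 = 1/2$. Take $b = 1$ and $w = 3/2$, so that $[1/2, 2] \subseteq J \subseteq (-\infty, 2]$. The fitted index of an observation lies in $J$ if and only if either $X_{ni} \in J \cap [0,1]$, or $X_{ni} > 1$ and $Y_{ni} = 0$. If $\ell \le 1$ is the length of $J \cap [0,1]$, then
\[
	f(1/2) \ge \frac{\hat H(J, 0)}{\hat H(J)} = \frac{\ell/4 + 1/4}{\ell/2 + 1/4} + o_P(1) \ge \frac{2}{3} + o_P(1).
\]
The claim follows since $2/3 - 1/2 > 1/7$.

\medskip
(ii) Let $\mathcal{X} = [0,1]$ and $\theta(x) = x$, and let $F_u$ be the Bernoulli distribution with mean $\min(1, \max(0, u))$. Then (A1)--(A3) hold with $L = C_1 = C_2 = 1$. Take $b = 1/2$ and $w = \varepsilon$. The fitted index of an observation lies in $J$ if and only if either $X_{ni} \in J \cap [0, 1/2]$, or $X_{ni} \in (1/2, 1/2 + \varepsilon]$ and $Y_{ni} = 0$. The interval $J \cap [0, 1/2]$ ends at $1/2$. With $\ell$ denoting its length, integration of $\Prob(Y = 0 \mid X = x) = 1 - x$ gives
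\[
	\hat H(J) = \ell + \frac{\varepsilon}{2} + o_P(\varepsilon), \qquad
	\hat H(J, 0) - \frac{1}{2}\hat H(J) = \frac{\ell^2}{2} + \frac{\varepsilon}{4} + o_P(\varepsilon).
\]
Therefore, with probability tending to one,
\[
	f(1/2) - \frac{1}{2} \ge \frac{\ell^2/2 + \varepsilon/5}{\ell + \varepsilon} \ge \frac{\varepsilon^{1/2}}{2} = \frac{\rho_n^{1/4}}{2}.
\]
The second inequality holds because $\ell^2/2 + \varepsilon/8 \ge \ell\varepsilon^{1/2}/2$ and, for large $n$, $3\varepsilon/40 \ge \varepsilon^{3/2}/2$. \qed

\end{document}
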